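# Three Criteria Suffice, up to a Factor of Eight, for the Euclidean Minisum Regret Location Problem in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several decision makers have to locate a facility in $\mathbb R^d$, and each judges a location by the maximal regret of a minisum objective over a set of scenarios. An exact description of the weak Pareto solutions requires subproblems with $d+1$ criteria. We show that the dimension disappears when regrets are compared up to a factor. For unconstrained location with Euclidean distances, or their powers with exponents between 1 and 2, every weak Pareto solution is Pareto-optimal up to a factor $8$ for at most three decision makers, and up to a factor $1+\varepsilon$ for at most $\lceil 1/\varepsilon\rceil+4$ of them. In general two decision makers give no bounded factor, and the factor $1+\varepsilon$ needs at least $\lceil 1/\varepsilon\rceil+2$. Locations proposed by all triples can be merged, with the same factor $8$, without knowing any demand data. For $\ell_p$ distances with $p\ne2$ there is no dimension-free bound. We also obtain a dimension-free bound for the Euclidean problem with a fixed number of new facilities.

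KEY WORDS: multi-criteria location; minmax regret; Weber problem; reduction of criteria; Helly-type theorems

## 1. INTRODUCTION

The demand that a new facility will serve is rarely known when its site is chosen. Robust optimization describes this uncertainty by scenarios. The regret of a location under a scenario is its cost minus the least cost attainable under that scenario, and a robust location minimizes the largest regret (see Kouvelis and Yu, 1997). If several decision makers are involved, each with different scenarios, the problem has one regret criterion per decision maker.

Fernández *et al.* (2001) solved this problem for minisum objectives with squared Euclidean distances in the plane. Their solution rests on two facts. First, the regret is the squared distance to the optimum of the scenario, so the demand data can be forgotten once these optima are known. Second, by Helly's theorem, every Pareto solution is a Pareto solution for three of the criteria. They named higher dimensions, other distances and more general objectives as the natural next steps. Planar descriptions for other objectives were given by Rodríguez-Chía and Puerto (2002) and Nickel *et al.* (2005).

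Both facts fail for the basic model of continuous location, the Weber problem with ordinary Euclidean distances in $\mathbb R^d$. Its regret depends on the whole demand distribution, and its level sets can be arbitrarily elongated. The general reduction theorems for convex criteria use subproblems of size $d+1$ (Ward, 1989; Ehrgott and Nickel, 2002), and the distances to the vertices of a simplex show that this size is needed.

The aim of this paper is to show that versions of both facts hold in every dimension if regrets are compared up to a factor. We consider unconstrained location and costs that are convex in the Euclidean distance and concave in its square. This includes the Weber model and the quadratic model. Put

$$C_3=8,\qquad C_4=4,\qquad C_k=1+\frac1{k-4}\quad(k\ge5).\tag{1}$$

We prove that at every weak Pareto solution there are at most $k$ decision makers whose regrets cannot all be reduced by a factor greater than $C_k$. The bound depends neither on the dimension nor on the facilities, weights or scenarios. No such bound holds for $k=2$, and for $k\ge3$ it cannot be lowered below $1+1/(k-2)$. This determines, to within two, the number of criteria needed for any given accuracy.

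The result can also be read as a statement on committees. Suppose that every three decision makers propose a location. Then there is a location, depending on the proposals alone, at which no one's regret exceeds eight times his or her largest regret at the proposals he or she helped to make.

The closest earlier results come from geometry. For squared distances and normalized weights, minimizing the regret is the smallest enclosing ball problem. There, the inequalities of Jung (1901) and Henk (1992) show that $k$ scenarios determine the optimal regret up to the factor $k/(k-1)$; see also Bădoiu and Clarkson (2008). Brandenberg and König (2013) showed that such dimension-free bounds fail when the ball is replaced by a general convex body. Gao *et al.* (2008) proved that the radius of the smallest ball meeting a family of $\Delta$-dimensional convex sets is determined up to a factor $2$ by $\Delta+2$ of the sets, and up to $1+\varepsilon$ by $O(\Delta^4/\varepsilon)$ of them. Their criteria are distances to single sets, all on the same scale. The no-dimension Helly theorem of Adiprasito *et al.* (2020) applies to all convex sets. Its error is additive and proportional to the radius of a ball meeting all $k$-fold intersections, so it gives no relative bound on regrets.

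Our starting point is the observation of Cohen *et al.* (2016) that the Hessian of a smoothed Weber function has at most one small eigenvalue. We prove a global, non-smooth counterpart: a subgradient inequality with an additional term that measures distances to lines. We combine it with inequalities for simplices and delete scenarios one at a time. Such a deletion scheme is used for radii by Brandenberg and König (2013).

Section 2 contains the model and the subgradient inequality. Section 3 proves the reduction of scenarios for one decision maker. Section 4 shows that two criteria are not enough and gives the lower bound for larger $k$. The results on committees and Pareto solutions are in Section 5. Section 6 treats $\ell_p$ distances and the multifacility problem, and Section 7 concludes.

## 2. THE MODEL

Let $\|\cdot\|$ be the Euclidean norm. A function $\varphi:[0,\infty)\to[0,\infty)$ is an *admissible cost* if it is convex, non-decreasing and non-constant, and $t\mapsto\varphi(\sqrt t)$ is concave. Examples are $t^q$ for $1\le q\le2$ and $\sqrt{t^2+h^2}$.

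A *scenario* $w$ consists of a finite non-empty set $A\subset\mathbb R^d$ of existing facilities, with weights $w_a>0$ and admissible costs $\varphi_a$. All these data may change from one scenario to another. The objective and the *regret function* of $w$ are

$$f_w(x)=\sum_{a\in A}w_a\varphi_a(\|x-a\|),\qquad F_w(x)=f_w(x)-\min_{y\in\mathbb R^d}f_w(y).$$

We call $w$ a *Weber scenario* if $\varphi_a(t)=t$ for all $a$. Regret functions are convex and have compact level sets. Weights are not normalized, so a positive multiple of a regret function is again a regret function. In particular, relative regret is covered.

For a non-empty set $W$ of scenarios let

$$R_W(x)=\sup_{w\in W}F_w(x),\qquad z(W)=\inf_{x\in\mathbb R^d}R_W(x),\qquad z_k(W)=\sup_{V\subseteq W,\ 1\le|V|\le k}z(V).$$

The set $W$ may be infinite, as it is when the weights range over intervals. Clearly $z_k(W)\le z(W)$.

We first estimate the cost of a single existing facility.

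**Lemma 2.1**
Let $\Phi(y)=\varphi(\|y-a\|)$ with $\varphi$ admissible. Let $g\in\partial\Phi(x)$, $u\in\partial\Phi(x^*)$ and $0<\eta<1$. The inequality

$$\Phi(y)\ge(1-\eta)\big[\Phi(x)+\langle g,y-x\rangle\big]+\eta\big[\Phi(x^*)+\langle u,y-x^*\rangle\big]+\gamma\|g-u\|\operatorname{dist}(y,L)\tag{2}$$

holds for all $y\in\mathbb R^d$

(a) with $\gamma=\sqrt{\eta(1-\eta)}$, for some line $L$;

(b) with $\gamma=\sqrt\eta-\eta$, for some line $L$ through $x$.

*Proof*
Assume $a=0$. The function $\varphi(\sqrt t)$ is continuous, concave and unbounded. It is therefore the infimum of a family of affine functions $\alpha t+\beta$ with $\alpha>0$. Hence the conjugate of $\Phi$ is

$$\Phi^*(s)=\sup_{(\alpha,\beta)}\Big(\frac{\|s\|^2}{4\alpha}-\beta\Big),$$

a convex non-decreasing function of $\|s\|^2$, possibly with infinite values.

Put $v=(1-\eta)g+\eta u$ and $\ell=\|g-u\|$. Let $\xi$ be any vector with

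$$2\langle v,\xi\rangle+\|\xi\|^2\le\eta(1-\eta)\ell^2.\tag{3}$$

Then $\|v+\xi\|^2\le(1-\eta)\|g\|^2+\eta\|u\|^2$, and so $\Phi^*(v+\xi)\le(1-\eta)\Phi^*(g)+\eta\Phi^*(u)$. We have $\Phi^*(g)=\langle g,x\rangle-\Phi(x)$ and $\Phi^*(u)=\langle u,x^*\rangle-\Phi(x^*)$. Thus Fenchel's inequality $\Phi(y)\ge\langle v+\xi,y\rangle-\Phi^*(v+\xi)$ gives (2) with the last term replaced by $\langle\xi,y\rangle$.

It remains to find a line $L$ through $0$ such that (3) holds for all $\xi\perp L$ with $\|\xi\|\le\gamma\ell$. Maximizing over these $\xi$ then gives (2).

For (a), take a line through $0$ containing $v$.

For (b), note that $\langle g,x\rangle=\Phi(x)+\Phi^*(g)\ge\|g\|\|x\|$, by Fenchel's inequality and rotational symmetry. So some line $L$ through $0$ contains both $x$ and $g$. For $\xi\perp L$ we have $\langle v,\xi\rangle=\eta\langle u-g,\xi\rangle\le\eta\ell\|\xi\|$. The left side of (3) is then at most $(\|\xi\|+\eta\ell)^2-\eta^2\ell^2\le\eta\ell^2-\eta^2\ell^2$. □

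A *line average* is a convex combination of finitely many functions $\operatorname{dist}(\cdot,L)$, where the $L$ are lines. It is *centred at $x$* if all its lines pass through $x$. The next lemma takes the place of the explicit formula for the regret in the quadratic model.

**Lemma 2.2**
Let $F$ be a regret function and $g\in\partial F(x)$. The inequality

$$\kappa F(y)\ge F(x)+\langle g,y-x\rangle+\delta\|g\|D(y)\qquad\forall y\in\mathbb R^d\tag{4}$$

holds

(a) for every $\delta>0$ and $\kappa=1+\delta^2$, with some line average $D$;

(b) for every $t>1$, $\delta=1/(t+1)$ and $\kappa=t^2/(t^2-1)$, with some line average $D$ centred at $x$.

*Proof*
Write the objective as $\sum_a\Phi_a$, absorbing the weights into the costs, and let $x^*$ minimize it. By the sum rule, $g=\sum_ag_a$ and $0=\sum_au_a$ with $g_a\in\partial\Phi_a(x)$ and $u_a\in\partial\Phi_a(x^*)$. Add the inequalities (2) and subtract the optimal value. This gives

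$$F(y)\ge(1-\eta)\big[F(x)+\langle g,y-x\rangle\big]+\gamma\sum_a\|g_a-u_a\|\operatorname{dist}(y,L_a).$$

Since $\sum_a\|g_a-u_a\|\ge\|g\|$, the last sum is at least $\|g\|D(y)$ for an average $D$ over the lines $L_a$. Divide by $1-\eta$. Take $\eta=\delta^2/(1+\delta^2)$ for (a) and $\eta=1/t^2$ for (b). □

## 3. THE SINGLE OBJECTIVE REGRET LOCATION PROBLEM

We state the result for one decision maker first. The multi-criteria results will be derived from it.

**Theorem 3.1**
Let $W$ be a non-empty set of scenarios in $\mathbb R^d$ and let $k\ge3$. There is a point $x$ with $R_W(x)\le C_kz_k(W)$. In particular,

$$z_k(W)\le z(W)\le C_k\,z_k(W).$$

We shall show that some scenario can always be deleted at a small loss. If this were impossible, Lemma 2.2 would produce a configuration of the following kind.

**Definition 3.1**
Let $\delta>0$. A *$\delta$-system of size $n$* consists of vectors $g_i$, points $p_i$ and line averages $D_i$, for $i=1,\dots,n$, such that

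$$\sum_{i=1}^ng_i=0,\qquad\langle g_i,p_j\rangle+\delta\|g_i\|D_i(p_j)<0\quad\forall i\ne j.\tag{5}$$

The next four lemmas bound $\delta$.

**Lemma 3.1**
If a $\delta$-system has size $n\ge4$ and all its line averages are centred at $0$, then $\delta<1/(n-3)$.

*Proof*
By (5),

$$\langle g_j,p_j\rangle>\delta\sum_{i\ne j}\|g_i\|D_i(p_j)\ge0.\tag{6}$$

Put $\theta_j=\|g_j\|/\langle g_j,p_j\rangle>0$. We claim that, for every index set $J$ and every line $L=\mathbb Re$ with $\|e\|=1$,

$$\sum_{j\in J}\theta_j\operatorname{dist}(p_j,L)\ge|J|-2.\tag{7}$$

An index with $\langle p_j,e\rangle=0$ contributes $\theta_j\|p_j\|\ge1$.

Let $J_+$ be the set of $j\in J$ with $\langle p_j,e\rangle>0$, and suppose it is non-empty. Multiplying $p_j$ by a positive number changes neither its term in (7) nor the signs of the products $\langle g_i,p_j\rangle$. So in proving (7) we may assume $p_j=e+q_j$ with $q_j\perp e$ for $j\in J_+$.

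Let $q=\sum_{l\in J_+}\pi_lq_l$ be the convex combination of least norm. Then $\|q_j\|\ge\|q_j-q\|$. Since $\langle g_j,p_l\rangle<0$ for $l\ne j$,

$$\|g_j\|\|q_j\|\ge\langle g_j,q_j-q\rangle=\Big\langle g_j,p_j-\sum_{l\in J_+}\pi_lp_l\Big\rangle\ge(1-\pi_j)\langle g_j,p_j\rangle.$$

Thus $J_+$ contributes at least $\sum_{j\in J_+}(1-\pi_j)=|J_+|-1$. The same argument for $-e$ completes the proof of (7).

Now multiply (6) by $\theta_j$ and sum over $j$. Applying (7) to the lines of $D_i$, with $J=\{j:j\ne i\}$, we obtain

$$\sum_j\|g_j\|>\delta\sum_i\|g_i\|\sum_{j\ne i}\theta_jD_i(p_j)\ge\delta(n-3)\sum_i\|g_i\|.\qquad\square$$

Lemma 2.2(b) only provides $\delta<1/2$. For $n=4$ and $n=5$ we must therefore allow arbitrary lines.

**Lemma 3.2**
Suppose that $\sum_ig_i=0$ and $\langle g_i,p_j\rangle<0$ for $i\ne j$. If $\pi\ne0$ and $\sum_j\pi_jp_j$ is orthogonal to every $g_i$, then the $\pi_j$ are all positive or all negative.

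*Proof*
After a change of sign, $I=\{j:\pi_j>0\}$ is non-empty. Suppose it is a proper subset, and put $g=\sum_{i\in I}g_i=-\sum_{i\notin I}g_i$. Then $\langle g,p_j\rangle$ is positive for $j\in I$ and negative for $j\notin I$. Hence $\langle g,\sum_j\pi_jp_j\rangle>0$, a contradiction. □

**Lemma 3.3**
Let $p_1,\dots,p_s$ be affinely independent. Let $c=\sum_j\mu_jp_j$, in barycentric coordinates, be the incentre of their simplex within its affine hull, and let $\rho$ be the inradius. For every affine subspace $L$ of dimension at most $m$,

$$\sum_j\mu_j\operatorname{dist}(p_j,L)\ge(s-1-m)\rho.$$

*Proof*
Let $E$ be the direction space of the simplex and $P_E$ the orthogonal projection onto it. Let $\beta_j\in E$ be the gradient of the $j$th barycentric coordinate. Then

$$\mu_j=\rho\|\beta_j\|,\qquad\sum_j\beta_j=0,\qquad\sum_jp_j\beta_j^{\mathsf T}=P_E.$$

Take $b\in L$, and let $P$ be the orthogonal projection whose kernel is the direction space of $L$. Then

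$$\sum_j\mu_j\|P(p_j-b)\|\ge\rho\sum_j\langle\beta_j,P(p_j-b)\rangle=\rho\operatorname{tr}(PP_E)\ge\rho(s-1-m).\qquad\square$$

**Lemma 3.4**
Every $\delta$-system of size $n\ge4$ has $\delta<1$.

*Proof*
We first reduce to $n=4$. Keep $p_1,\dots,p_4$, replace $g_4$ by $\sum_{i\ge4}g_i$, and replace $D_4$ by the average of the $D_i$, $i\ge4$, with weights proportional to $\|g_i\|$. By the triangle inequality, (5) is preserved.

Next project all points and lines orthogonally onto the span of the $g_i$, which has dimension at most three. Distances do not increase, so (5) still holds, although some lines may become points. By Lemma 3.2, any three of the $p_j$ are linearly independent, and the four satisfy a linear relation with positive coefficients. They are therefore the vertices of a tetrahedron with $0$ in its interior.

One of the four faces is seen from $0$ under a solid angle of at least $\pi$. Say it is $p_1p_2p_3$. Consider the polar spherical triangle

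$$\Gamma=\{u:\|u\|=1,\ \langle u,p_j\rangle\ge0\text{ for }j=1,2,3\}.$$

Its vertices $v_1,v_2,v_3$ satisfy $\langle v_j,p_l\rangle=0$ for $l\in\{1,2,3\}\setminus\{j\}$. Let $\alpha_1,\alpha_2,\alpha_3$ be the angles of the spherical triangle with vertices $p_j/\|p_j\|$, $j\le3$. Its area is $\sum_j\alpha_j-\pi\ge\pi$. The sides of $\Gamma$ have lengths $\pi-\alpha_j$, so the perimeter of $\Gamma$ is at most $\pi$. In particular $\langle v_j,v_l\rangle\ge0$, and any two points of $\Gamma$ form an angle of at most $\pi/2$.

We claim that for each $u\in\Gamma$ there is $u'\in\Gamma$ with

$$\angle(u,v_j)+\angle(u',v_j)\le\pi/2,\qquad j=1,2,3.\tag{8}$$

If $u$ is on the boundary, take $u'$ half-way round the boundary. Each $v_j$ then lies on a path from $u$ to $u'$ of length at most $\pi/2$, which gives (8).

Any other $u$ lies on a great-circle arc between two boundary points $u_0,u_1$. Take the point $u'$ that divides the arc from $u_0'$ to $u_1'$ in the same ratio. Then (8) follows because $\vartheta=\angle(\cdot,v_j)$ is convex along great-circle arcs in $\Gamma$. Indeed, at unit speed $\vartheta''=(1-\vartheta'^2)\cot\vartheta\ge0$, and on an arc through $v_j$ the function is an absolute value.

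Let $c$ and $\rho$ be the incentre and inradius of the triangle $p_1p_2p_3$. Apply (8) to the unit normal $u\in\Gamma$ of its plane. On that plane, $\langle v_j,\cdot\rangle$ vanishes on the side opposite $p_j$ and has a gradient of length $\sin\angle(u,v_j)$. Hence

$$\langle v_j,c\rangle=\rho\sin\angle(u,v_j)\le\rho\langle v_j,u'\rangle.$$

By (5), $-g_4$ is a non-negative combination of $v_1,v_2,v_3$. Therefore

$$-\langle g_4,c\rangle\le-\rho\langle g_4,u'\rangle\le\rho\|g_4\|.$$

On the other hand, (5) and Lemma 3.3 with $s=3$ and $m=1$ give

$$-\langle g_4,c\rangle>\delta\|g_4\|\sum_{j=1}^3\mu_jD_4(p_j)\ge\delta\rho\|g_4\|.$$

Thus $\delta<1$. □

Define

$$\kappa_4=\kappa_5=2,\qquad\kappa_n=\frac{(n-4)^2}{(n-5)(n-3)}\quad(n\ge6).$$

**Proposition 3.1**
If $W$ consists of $n\ge4$ scenarios, then $z(W)\le\kappa_n\,z(W\setminus\{w\})$ for some $w\in W$.

*Proof*
Let $F_1,\dots,F_n$ be the regret functions and put $z=z(W)$. After a translation, $0$ minimizes $R_W$. If the assertion fails, there are points $p_j$ with

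$$\kappa_nF_i(p_j)<z\qquad\forall i\ne j.\tag{9}$$

By the optimality condition for a maximum of convex functions (see Hiriart-Urruty and Lemaréchal, 1993), there are $h_i\in\partial F_i(0)$ and $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ih_i=0$, such that $F_i(0)=z$ whenever $\lambda_i>0$. Hence $\sum_i\lambda_iF_i\ge z$ everywhere. Evaluating at $p_j$ and using (9) shows that $\lambda_j>0$ for every $j$.

Apply Lemma 2.2 to each $F_i$ at $0$. For $n=4,5$ use part (a) with $\delta=1$. For $n\ge6$ use part (b) with $t=n-4$, so that $\delta=1/(n-3)$. In both cases $\kappa=\kappa_n$. From (4) and (9),

$$\langle h_i,p_j\rangle+\delta\|h_i\|D_i(p_j)<0\qquad\forall i\ne j.$$

The vectors $g_i=\lambda_ih_i$ thus give a $\delta$-system. This contradicts Lemma 3.4 if $n=4,5$, and Lemma 3.1 if $n\ge6$. □

*Proof of Theorem 3.1*
The product of the $\kappa_n$ telescopes, and $\prod_{n>k}\kappa_n=C_k$. For finite $W$ the theorem follows by applying Proposition 3.1 repeatedly.

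For general $W$ we may assume $z_k(W)<\infty$. Any finitely many of the compact sets $\{x:F_w(x)\le C_kz_k(W)\}$ have a common point. Hence all of them do. □

**Remark 3.1**
Helly's theorem gives $z=z_{d+1}$. In a fixed dimension $d\ge k$, the constant $C_k$ can therefore be replaced by $\kappa_{k+1}\cdots\kappa_{d+1}$. In $\mathbb R^3$, three scenarios determine the optimal regret up to a factor $2$.

The proof shows that the following procedure finds the decisive scenarios. It solves at most $|W|^2$ convex problems.

**Algorithm 3.1**

*Input:* A finite set $W$ of scenarios and an integer $k\ge3$.

*Output:* A set $V\subseteq W$ with $|V|\le k$ and $z(W)\le C_kz(V)$.

*Steps:*
1. $V:=W$.
2. WHILE $|V|>k$ DO delete from $V$ a scenario $w$ that maximizes $z(V\setminus\{w\})$.

## 4. THE BICRITERIA REGRET LOCATION PROBLEM AND LOWER BOUNDS

In the normalized quadratic model, Jung's inequality gives $z\le2z_2$. For Weber scenarios, pairs give no bound at all.

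**Example 4.1**
Let $a_1,a_2,a_3$ be the vertices of a triangle. Scenario $w^i$ puts weight $1/2$ on each of the two vertices other than $a_i$. Its regret vanishes exactly on the side opposite $a_i$. Any two sides meet, but the three have no common point. Hence $z_2(W)=0<z(W)$ for $W=\{w^1,w^2,w^3\}$.

For larger $k$ we use limits of regret functions. The definitions of $z$ and $z_k$ make sense for any finite family of non-negative functions. Their values are unchanged by an invertible linear change of variables.

**Lemma 4.1**
Let $G_0,\dots,G_n$ be finite non-negative convex functions whose maximum has bounded level sets. Suppose that they satisfy $z>Cz_k$, where $C>0$. If finite non-negative convex functions $G_i^{(r)}$ converge pointwise to $G_i$, then $G_0^{(r)},\dots,G_n^{(r)}$ satisfy $z>Cz_k$ for all large $r$.

*Proof*
Evaluating each subfamily at a fixed, nearly optimal point gives $\limsup z_k^{(r)}\le z_k$. Choose a ball around a minimizer of $\max_iG_i$ on whose boundary this maximum exceeds $z+1$. The convergence is uniform on the ball (Rockafellar, 1970, Theorem 10.8). By convexity, $\max_iG_i^{(r)}$ has its minimum in the ball for large $r$. Hence $z^{(r)}\to z$. □

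**Proposition 4.1**
Let $k\ge3$ and $0<C<1+1/(k-2)$. In some dimension there is a finite set $W$ of Weber scenarios with $z(W)>Cz_k(W)$.

*Proof*
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, with $n\ge k$, and let $M>1$. On $\mathbb R^n\times\mathbb R$ consider

$$G_0(y,t)=M|t-1|,\qquad G_i(y,t)=\|y-te_i\|^2\quad(1\le i\le n).$$

The mean of $G_1,\dots,G_n$ is at least $t^2(1-1/n)$, and $G_0<1$ forces $t>1-1/M$. Thus $z\ge(1-1/M)^2(1-1/n)$.

A subfamily without $G_0$ vanishes at the origin. For $G_0$ together with $k-1$ other functions, take $t=1$ and let $y$ be the centroid of the corresponding $e_i$. This shows $z_k\le(k-2)/(k-1)$. So $z>Cz_k$ when $n$ and $M$ are large.

It remains to approximate this family. Use the coordinates $x=(y,Ht)$ and let $L_i=\mathbb R(e_i,H)$. As $H\to\infty$,

$$\frac MH\|x-(0,H)\|\to G_0(y,t),\qquad\operatorname{dist}(x,L_i)^2=G_i(y,t)-\frac{(y_i-t)^2}{1+H^2}\to G_i(y,t).$$

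The first function is the regret of a Weber scenario with one facility. If $e$ is a unit vector on $L_i$, the Weber scenario with weight $s$ at each of the points $\pm se$ has regret

$$s\big(\|x-se\|+\|x+se\|-2s\big),$$

which tends to $\operatorname{dist}(x,L_i)^2$ as $s\to\infty$. Two applications of Lemma 4.1 finish the proof. □

## 5. THE MULTI-CRITERIA REGRET LOCATION PROBLEM

Now let there be $Q$ decision makers, and write $[Q]=\{1,\dots,Q\}$. Decision maker $i$ has a non-empty set $W^i$ of scenarios and the criterion $R_i=R_{W^i}$, which we assume to be finite everywhere.

In the quadratic model, the scenario optima contain all the relevant information. In the present model, the proposals of small committees play this role.

**Theorem 5.1**
Let $3\le k\le Q$, and let a point $p_I\in\mathbb R^d$ be given for every $k$-element set $I\subseteq[Q]$. There is a point $x$, depending only on the $p_I$, such that

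$$F(x)\le C_k\max_{I\ni i}F(p_I)$$

for every $i\in[Q]$ and every regret function $F$. Consequently, whatever the scenario sets are,

$$R_i(x)\le C_k\max_{I\ni i}R_i(p_I)\qquad\forall i\in[Q].$$

*Proof*
Let $U^i$ be the set of all scenarios $w$, with any facilities, weights and admissible costs, such that $F_w(p_I)\le1$ for all $I\ni i$. Put $U=\bigcup_iU^i$. This set depends only on the points $p_I$.

Any $k$ scenarios of $U$ lie in $\bigcup_{i\in I}U^i$ for some $k$-element set $I$, and their regrets at $p_I$ are at most $1$. So $z_k(U)\le1$, and Theorem 3.1 gives a point $x$ with $R_U(x)\le C_k$.

Now let $F$ be any regret function and let $t>\max_{I\ni i}F(p_I)$. Then $F/t$ is the regret of a scenario in $U^i$, so $F(x)\le C_kt$. Letting $t$ decrease to the maximum proves the first assertion. Taking the supremum over $W^i$ proves the second. □

**Definition 5.1**
Let $c\ge1$ and $\emptyset\ne I\subseteq[Q]$. A point $x$ is *Pareto-optimal up to the factor $c$ for $I$* if there is no $y$ with $cR_i(y)<R_i(x)$ for all $i\in I$. The set of these points is denoted by $\mathcal X_c(I)$.

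Thus $\mathcal X_1([Q])$ is the set of weak Pareto solutions, and it contains all Pareto solutions.

**Theorem 5.2**
For every dimension $d$, every $k\ge3$ and every $c\ge1$,

$$\mathcal X_c([Q])\ \subseteq\bigcup_{1\le|I|\le k}\mathcal X_{cC_k}(I)\ \subseteq\ \mathcal X_{cC_k}([Q]).$$

*Proof*
The second inclusion is immediate, and so is the first if $Q\le k$. Let $Q>k$ and let $x$ lie outside the union. For each $k$-element set $I$ there is a point $p_I$ with $cC_kR_i(p_I)<R_i(x)$ for all $i\in I$. Theorem 5.1 gives a point $y$ with

$$cR_i(y)\le cC_k\max_{I\ni i}R_i(p_I)<R_i(x)\qquad\forall i\in[Q].$$

Hence $x\notin\mathcal X_c([Q])$. □

**Corollary 5.1**
For $\varepsilon>0$, let $k(\varepsilon)$ be the least $k$ such that

$$\mathcal X_1([Q])\subseteq\bigcup_{1\le|I|\le k}\mathcal X_{1+\varepsilon}(I)$$

for all instances in all dimensions. Then

$$\lceil1/\varepsilon\rceil+2\ \le\ k(\varepsilon)\ \le\ \lceil1/\varepsilon\rceil+4.$$

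The lower bound already holds if each decision maker has a single Weber scenario with weights summing to one.

*Proof*
The upper bound follows from Theorem 5.2 and (1).

Let $k<\lceil1/\varepsilon\rceil+2$. Example 4.1 or Proposition 4.1 gives a finite set $W$ of Weber scenarios with $z(W)>(1+\varepsilon)z_k(W)$. Let $x$ minimize $R_W$. Assign each scenario with $F_w(x)=z(W)$ to a separate decision maker and discard the others.

By convexity, $x$ minimizes the maximum of the remaining regrets, so $x\in\mathcal X_1([Q])$. However, any $k$ of these regrets can simultaneously be brought below $z(W)/(1+\varepsilon)$. So $x$ lies outside the union. Finally, rescaling a criterion changes none of the sets $\mathcal X_c(I)$, so the weights can be normalized. □

## 6. OTHER DISTANCE MEASURES AND THE MULTIFACILITY PROBLEM

Among the $\ell_p$ norms, only the Euclidean one admits a dimension-free reduction.

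**Theorem 6.1**
Let $1\le p\le\infty$ with $p\ne2$. Let $d=2n$, $2\le k\le n$ and $0<C<n/(k-1)$. There are finitely many objectives of the form $\sum_aw_a\|x-a\|_p$ on $\mathbb R^d$ whose regrets satisfy $z>Cz_k$.

*Proof*
Write $x=(x^1,\dots,x^n)$ with $x^j\in\mathbb R^2$. Consider the objectives that are symmetric under $x\mapsto-x$. They are all minimized at $0$, so their regrets form a convex cone. Let $\mathcal K$ be its closure under locally uniform convergence.

On $\mathbb R^2$ put $h=\|\cdot\|_p$ if $p\in\{1,\infty\}$, and $h=\|\cdot\|_2^2$ otherwise. We claim that $x\mapsto h(x^j)$ belongs to $\mathcal K$ for each $j$.

Let $v$ have both entries of block $j$ equal to $\alpha$, and all other entries equal to $\beta$. Put weight $2^{-d}$ at $s\sigma v$ for each change of signs $\sigma$ of the coordinates. The regret is

$$F_s(x)=2^{-d}\sum_\sigma\|x-s\sigma v\|_p-s\|v\|_p.$$

We let $s\to\infty$ and distinguish three cases.

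1. For $p=1$ take $\alpha=0$ and $\beta=1$. Then $F_s(x)\to\|x^j\|_1$.
2. For $p=\infty$ take $\alpha=1$ and $\beta=0$. Then $F_s(x)\to\frac14\big(|x^j_1-x^j_2|+|x^j_1+x^j_2|\big)=\frac12\|x^j\|_\infty$.
3. For $1<p<\infty$ take $\alpha,\beta>0$ with $\|v\|_p=1$. In Taylor's formula the linear and mixed terms cancel, and
$$sF_s(x)\to\frac{p-1}2\sum_{l=1}^dv_l^{\,p-2}(1-v_l^{\,p})\,x_l^2.$$
Each entry of $v$ occurs at least twice, so $1/2\le1-v_l^{\,p}\le1$. Since $p\ne2$, we can let $(\alpha/\beta)^{p-2}\to\infty$. After rescaling, these quadratic forms tend to $\|x^j\|_2^2$.

This proves the claim. Choose $b\in\mathbb R^2$ with $h(b)=1$, and put

$$G_0(x)=\frac1n\sum_{j=1}^nh(x^j-b),\qquad G_j(x)=Mh(x^j)\quad(1\le j\le n).$$

These functions are translates of members of $\mathcal K$, hence limits of regrets. As $M\to\infty$, their value $z$ tends to $1$.

A subfamily without $G_0$ vanishes at $0$. For $G_0$ together with $k-1$ other functions, set the corresponding blocks to $0$ and the remaining blocks to $b$. This shows $z_k\le(k-1)/n$. Fix a large $M$ and apply Lemma 4.1. □

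As in Corollary 5.1, this lower bound carries over to Pareto solutions. For $p\ne2$ and even $d$, a factor $C\ge1$ therefore requires at least $d/(2C)$ criteria.

A bounded number of different Euclidean distance measures can still be combined. Fix linear maps $B_1,\dots,B_T$ from $\mathbb R^d$ to Euclidean spaces, and consider objectives

$$f(x)=\sum_{t=1}^T\sum_{a\in A_t}w_{ta}\,\varphi_{ta}(\|B_tx-a\|),\tag{10}$$

where the sets $A_t$ are finite and possibly empty, the weights are positive and the costs are admissible. This covers mixtures of $T$ elliptic norms. It also covers the Euclidean multifacility Weber problem with $N$ interacting new facilities $x_1,\dots,x_N$. There the maps are $x\mapsto x_i$ and $x\mapsto x_i-x_j$, so $T=N(N+1)/2$.

**Theorem 6.2**
Let $W$ be a non-empty set of objectives of the form (10), all with the same maps $B_t$ and all with bounded level sets. For $k>2T(T+1)$, their regrets satisfy

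$$z(W)\le\exp\Big(\frac{4T^2}{k-2T(T+1)}\Big)z_k(W).$$

Theorems 5.1 and 5.2 hold for these objectives with this constant in place of $C_k$.

*Proof*
For $n>2T(T+1)$ put $\delta_n=2T/(n-2T(T+1))$. The product $\prod_{n>k}(1+\delta_n^2)$ is at most the stated constant. It is therefore enough to prove Proposition 3.1 with $1+\delta_n^2$ in place of $\kappa_n$. The later arguments use only compactness and rescaling.

Suppose that this fails, and write $\delta=\delta_n$. We repeat the proof of Lemma 2.2(a), applying Lemma 2.1 in the target space of each $B_t$. By the chain rule, a subgradient has the form $\sum_tB_t^{\mathsf T}\sum_{a\in A_t}(g_{ta}-u_{ta})$, and the norm of the inner sum is at most $\sum_{a\in A_t}\|g_{ta}-u_{ta}\|$. The proof of Proposition 3.1 then yields points $p_j$, line averages $D_{it}$ and vectors $g_i=\sum_tB_t^{\mathsf T}g_{it}$ with $\sum_ig_i=0$ and

$$\langle g_i,p_j\rangle+\delta\sum_t\|g_{it}\|D_{it}(B_tp_j)<0\qquad\forall i\ne j.\tag{11}$$

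Put $M_t=\sum_i\|g_{it}\|$ and omit every $t$ with $M_t=0$. Define

$$By=(M_tB_ty)_t,\qquad\tau_i=\sum_t\frac{\|g_{it}\|}{M_t}.$$

With the Euclidean norm on the product space, $|\langle g_i,y\rangle|\le\tau_i\|By\|$. Also $\sum_i\tau_i\le T$. Let $s=2T+2$, so that $s<n$. Number the indices so that

$$\tau:=\tau_1+\dots+\tau_s\le sT/n<1.$$

By Lemma 3.2, the points $Bp_1,\dots,Bp_s$ are linearly independent. Let their simplex have inradius $\rho$ and incentre $Bc$, where $c=\sum_{j\le s}\mu_jp_j$ is a convex combination.

For $i\le s$, the inscribed ball touches the facet opposite $Bp_i$ at a point $Bq$, where $q$ is a convex combination of the $p_j$ with $j\ne i$. By (11), $\langle g_i,q\rangle<0$. Hence $\langle g_i,c\rangle<\tau_i\rho$, and

$$\sum_{i\le s}\langle g_i,c\rangle<\tau\rho.\tag{12}$$

For the remaining indices, $\sum_{i>s}\|g_{it}\|\ge(1-\tau)M_t$. So (11) gives line averages $\bar D_t$ with

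$$\sum_{i>s}\langle g_i,p_j\rangle<-\delta(1-\tau)\sum_tM_t\bar D_t(B_tp_j)\qquad\forall j\le s.$$

For any lines $L_t$, the sum $\sum_tM_t\operatorname{dist}(B_ty,L_t)$ is at least the distance from $By$ to $\prod_tM_tL_t$. This product is an affine subspace of dimension at most $T$. Averaging with the weights $\mu_j$ and using Lemma 3.3, we get

$$\sum_{i>s}\langle g_i,c\rangle<-\delta(1-\tau)(T+1)\rho.\tag{13}$$

The left sides of (12) and (13) add up to zero. Therefore

$$\delta<\frac{\tau}{(1-\tau)(T+1)}\le\frac{2T}{n-2T(T+1)}=\delta,$$

a contradiction. □

## 7. CONCLUSIONS

For unconstrained Euclidean minisum location, the number of regret criteria needed for a given relative accuracy does not depend on the dimension. Three is the least number that gives a bounded factor, and the number needed for the factor $1+\varepsilon$ is determined to within two. The same constants govern the merging of committee proposals without demand data. No dimension-free reduction exists for the other $\ell_p$ norms.

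The approximation is in the values of the regrets, and we make no claim on distances between locations. Several questions remain open. The best factor for three criteria lies between $2$ and $8$. The dependence on $T$ in Theorem 6.2 is quadratic, while the $\ell_1$ example only shows that it must be at least linear. Theorem 5.1 is an existence result, and an efficient rule for merging the proposals would be useful. It would also be interesting to characterize all norms that admit a dimension-free reduction.
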